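# Optimistic Posterior Sampling without the Horizon: Trajectory Decoupling and Sharp Regret in Model-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Zhang (2022) analyze optimistic posterior sampling by decoupling Bellman errors one step at a time, which costs a factor of the horizon $H$. We decouple whole trajectories. This gives regret $O(\sqrt{DT\ln|\mathcal M|})$ over $T$ episodes for a model class $\mathcal M$, with adversarial contexts and unknown rewards, where $D$ is a combinatorial dimension. For time-homogeneous tabular, factored, linear mixture and nonlinear regulator models, $D$ is at most a constant times the usual dimension, so the bound contains no $H$, even inside a logarithm. For rank-$d$ MDPs with unknown features and $K$ actions, $D=O(HdK)$, and the resulting sample complexity matches a known lower bound up to a constant. We also show that no algorithm can remove the factor $H$ under stepwise decoupling alone.

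## 1 Introduction

Optimistic posterior sampling is a simple approach to model-based RL. The agent weights each model by its likelihood and by the value it promises, draws a model, and plans in it. Agarwal and Zhang (2022), henceforth AZ, analyzed such an algorithm, MOPS, through a decoupling coefficient $\mathrm{dc}$. In the square-root regime, with returns in $[0,1]$, their main theorem gives the bound $O(H\sqrt{\mathrm{dc}\,T\ln|\mathcal M|})$. They asked whether a Bellman variance argument could sharpen the dependence on $H$.

A variance argument alone is not enough. Let $L$ be the sum of a model's squared Hellinger errors along a trajectory. Ordinary decoupling bounds regret through $\mathbb E[L]$, while the posterior controls only $\mathbb E[\min(1,L)]$, which can be about $H$ times smaller. Confidence-set methods get around this by discarding episodes in which a potential grows quickly. That step costs powers of $\log H$, and it fails when the features change with the context.

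We prove a decoupling inequality that is unaffected by the clipping. It shows that an on-policy version of MOPS has regret at most
$$51\sqrt{DT\ln(|\mathcal M|/\delta)}$$
with probability $1-\delta$. The table lists the consequences, with $\Lambda=\ln|\mathcal M|$, constants omitted, and earlier bounds rescaled to returns in $[0,1]$. Entries are regret bounds unless marked PAC.

| Setting | Best earlier bound known to us | This paper |
|---|---|---|
| Time-homogeneous, $S$ states, $K$ actions, adversarial contexts | $H\sqrt{SKT\Lambda}$ (Foster et al., 2021; AZ) | $\sqrt{SKT\Lambda}$ |
| The same, i.i.d. contexts | $\tilde O(\sqrt{HSKT\Lambda})$ (Levy et al., 2026) | $\sqrt{SKT\Lambda}$ |
| Time-homogeneous linear mixture, factored or regulator models of dimension $d$ | polylogarithmic in $H$ (Section 2) | $\sqrt{dT\Lambda}$ |
| Rank $d$, unknown features, $K$ actions | PAC $\tilde O(HdK\Lambda/\epsilon^2)$ (Huang and Cheng, 2026); regret linear in $H$ (Xie et al., 2023) | $\sqrt{HdKT\Lambda}$ |
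| Rank $d$, infinite actions, unknown embedding of dimension $d_2$ | PAC $H^4d^2d_2\Lambda/\epsilon^4$ (AZ) | $\sqrt{Hdd_2T\Lambda}$ |

The same posterior also satisfies the bound of AZ under their hypothesis, up to constants. Proposition 3 shows that their hypothesis cannot by itself give a better power of $H$.

## 2 Related work

**Horizon-free RL.** Bounds with no dependence on $H$ are known for tabular MDPs (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). With function approximation, Zhou and Gu (2022), Huang et al. (2024) and Z. Wang et al. (2024) obtain polylogarithmic dependence on $H$. The last of these removes $\log H$ for finite classes, but only in offline RL. To our knowledge, ours is the first online bound for general finite model classes that does so. The latter two papers also adapt to variance, so their bounds can be smaller than ours on low-variance instances.

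**Posterior sampling.** The optimistic tilt is due to Zhang (2022). Chen et al. (2022) and Zhong et al. (2022) analyze it with trajectory likelihoods. Our Proposition 2 is a variant of their analyses and that of AZ. Goo and Hong (2026) prove near-minimax Bayesian regret for untilted posterior sampling in time-inhomogeneous tabular and linear mixture MDPs. Our bounds are frequentist.

**Complexity measures.** Our dimension combines a trajectory version of the star number (Hanneke and Yang, 2015) with coverability (Xie et al., 2023). Foster et al. (2021, Section 6.2) bound the decision-estimation coefficient of bandits by a star number, with polynomial and logarithmic losses. Our Lemma 2 loses only a constant and is in the spirit of Motzkin and Straus (1965). Leverage scores have been used for clipped losses in regression (Clarkson et al., 2019).

**Relationship with Huang and Cheng (2026) and Levy et al. (2026).** These are the closest recent results, and both save horizon factors through trajectory-level Hellinger distances. Huang and Cheng determine the PAC complexity of low-rank MDPs up to logarithms, for known rewards, finite actions and a fixed initial state. Their algorithm uses forced exploration, and their guarantee is not a regret bound. Levy et al. treat layered tabular MDPs with i.i.d. contexts, and their state count includes all $H$ layers. Both papers need only offline estimation oracles, which is a computational advantage over posterior sampling. Our improvements are statistical.

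## 3 Setting and Preliminaries

We use the contextual MDP of AZ, except that the context $x_t^1$ of episode $t$ may be chosen adversarially from the history. Each state records its context and its level $h\in[H]$. At the pair $z^h=(x^h,a^h)$ the agent receives a reward $r^h\in[0,1]$ with mean $R_\star(z^h)$ and moves to $x^{h+1}\sim P_\star(\cdot|z^h)$. The reward and next state may be dependent.

A model $M\in\mathcal M$ specifies mean rewards $R_M\in[0,1]$ and transition densities $P_M$. It has an optimal value function $V_M$, which vanishes at level $H+1$, and a deterministic optimal policy $\pi_M$. We write $\mathbb E^\pi$ and $V^\pi$ for expectations and values in the true MDP. All spaces are standard Borel and all maps are measurable.

**Assumption 1 (Realizability and normalization).** The true model $M_\star$ lies in $\mathcal M$, and $0\le V_M\le1$ for every $M\in\mathcal M$.

**Assumption 2 (Planning).** The agent can compute $\pi_M$ and $V_M$ for a given $M$.

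For $g$ mapping states to $[0,1]$, define
$$\mathcal E(M,z;g)=(R_M-R_\star)(z)+(P_Mg-P_\star g)(z),\qquad v(z,g)=R_\star(z)+\operatorname{Var}_{P_\star(\cdot|z)}(g).$$
The Bellman error is $\mathcal E_B(M,z)=\mathcal E(M,z;V_M)$. With $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the error of $M$ at a pair $z$ and along a path $\tau$ is
$$\ell(M,z)=\mathrm{Hel}^2\big(P_M(\cdot|z),P_\star(\cdot|z)\big)+\big(\sqrt{R_M(z)}-\sqrt{R_\star(z)}\big)^2,\qquad L(M,\tau)=\sum_{z\in\tau}\ell(M,z).$$
We write $a\wedge b=\min(a,b)$ and $\Delta V_M=V_M-V_\star$. The first inequality below is a version of Lemma 4.3 of K. Wang et al. (2024).

**Lemma 1.** For all $M,z,g$,
$$|\mathcal E(M,z;g)|\le2\sqrt{v(z,g)\,\ell(M,z)}+\ell(M,z)\qquad\text{and}\qquad\mathcal E(M,z;g)^2\le5\ell(M,z).$$

*Proof.* Replace $g$ by $g-P_\star g(z)\in[-1,1]$, which leaves $\mathcal E$ unchanged. Apply the identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ to the rewards and to the densities. The first terms contribute at most $2\sqrt{v\ell}$ by Cauchy–Schwarz, and the second terms at most $\ell$. For the other claim, total variation is at most $\mathrm{Hel}$, so $|\mathcal E|\le2|\sqrt{R_M}-\sqrt{R_\star}|+\mathrm{Hel}\le\sqrt{5\ell}$. ∎

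## 4 Optimistic Posterior Sampling with Full Trajectories

**Algorithm 1.** The inputs are a prior $p_0$ on $\mathcal M$ and $\gamma\in(0,1/2]$. For $t=1,\dots,T$:

1. Form $p_t(M)\propto p_0(M)\exp\big(\sum_{s<t}[\gamma V_M(x_s^1)+\tfrac18\mathrm{LL}_s(M)]\big)$.
2. Observe $x_t^1$, draw $M_t\sim p_t$, and run $\pi_{M_t}$ for the whole episode. Call the resulting path $\tau_t$.
3. With $0\ln0=0$, set
$$\mathrm{LL}_t(M)=\sum_h\big[\ln P_M(x_t^{h+1}|z_t^h)+r_t^h\ln R_M(z_t^h)-R_M(z_t^h)\big].$$

This differs from MOPS in two ways.

**On-policy data.** Every transition is used, and there is no separate exploration policy, even for $V$-type problems. We therefore bound the loss of the policies actually played:
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E_{M\sim p_t}\big[V_\star(x_t^1)-V^{\pi_M}(x_t^1)\big].$$

**Reward loss.** Squared loss barely detects a reward error that is spread over many steps. We use the Poisson log-loss instead, much as Foster and Krishnamurthy (2021) use log-loss for small rewards. The rewards need not be Poisson.

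## 5 Main Result

Our structural quantity counts how many models can each be wrong on their own path while being nearly right on the paths of all the others.

**Definition 1 (Probes and stars).** Let $B=\{k,\dots,k'\}$ be an interval of levels and $x$ a state of level $k$. A *probe* from $(B,x)$ is a triple $(M,\tau,e)$ such that:

- $M\in\mathcal M$;
- $\tau=(z^k,\dots,z^m)$, with $m\in B$, is a path that starts at $x$ and takes the actions of $\pi_M$;
- $0<e\le1\wedge\sum_{z\in\tau}\mathcal E_B(M,z)_+$.

Its *weight* is $W=1+\sum_{z\in\tau}v(z,V_M)$. A list of probes from the same $(B,x)$, with repetitions allowed, is a *star* if
$$\sum_{j\ne i}\frac{L(M_i,\tau_j)}{e_j}<\frac{e_i}{W_i}\qquad\text{for every }i.\tag{1}$$
Let $\mathfrak s(B)$ be the largest length of a star, over all $x$.

**Definition 2 (Star dimension).** The problem has *star dimension at most* $D\ge1$ if the following holds for each context. There is a partition of $[H]$ into intervals $B$, and there are measures $\mu_B$ on states with total masses $|\mu_B|$, such that:

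- for every $M$, the law of $x^{\min B}$ under $\pi_M$ in the true MDP is at most $\mu_B$ on every set;
- $\sum_B|\mu_B|\,\mathfrak s(B)\le D$.

The partition with one interval gives $D=\max(1,\mathfrak s([H]))$. The partition and the measures are used only in the analysis.

**Definition 3 (Prior mass).** Let
$$\mathrm{kl}(M,z)=\mathrm{KL}\big(P_\star(\cdot|z)\,\|\,P_M(\cdot|z)\big)+\big(R_\star\ln(R_\star/R_M)-R_\star+R_M\big)(z)$$
and $\mathcal M(\epsilon)=\{M:\sup_z\mathrm{kl}(M,z)\le\epsilon^2\}$. Define $\omega=\inf_{0<\epsilon\le1}[3HT\epsilon-\ln p_0(\mathcal M(\epsilon))]$.

This is the prior term of AZ, adapted to our reward loss. For the uniform prior on a finite class, $\omega\le\ln|\mathcal M|$.

For comparison, we recall the hypothesis of AZ. Let $\ell^{\rm AZ}=\mathrm{Hel}^2+(R_M-R_\star)^2$ and $\alpha\in(0,1)$. They assume a policy generator $\pi_{\rm gen}$ such that, for all levels $h$, distributions $p$ and contexts,
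$$\mathbb E_{M\sim p}\mathbb E^{\pi_M}\mathcal E_B(M,z^h)\le\Big(\mathrm{dc}^h\,\mathbb E_{M\sim p}\mathbb E^{\pi_{\rm gen}(h,p)}\ell^{\rm AZ}(M,z^h)\Big)^\alpha+\epsilon.\tag{2}$$
Their coefficient $\mathrm{dc}$ is the power mean of the $\mathrm{dc}^h$ of order $\alpha/(1-\alpha)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\omega<\infty$.

**(a)** If the star dimension is at most $D$, then Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}_T\le\frac\omega\gamma+641\gamma DT.$$

**(b)** If in addition $\mathcal M$ is finite and $p_0$ is uniform, then with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le\frac{\ln(|\mathcal M|/\delta)}\gamma+641\gamma DT.$$

**(c)** Suppose instead that (2) holds. Collect $\tau_t$ as AZ do, by running $\pi_{\rm gen}(h_t,p_t)$ for a uniformly random number $h_t\in[H]$ of steps. Then
$$\mathbb E\,\mathrm{Reg}_T\le\frac\omega\gamma+\gamma T+HT\Big[\epsilon+(1-\alpha)(80H\gamma\alpha\,\mathrm{dc})^{\alpha/(1-\alpha)}\Big].$$

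Let $\bar\omega>0$ be a known upper bound on $\omega$ in (a), or $\ln(|\mathcal M|/\delta)$ in (b). Choosing $\gamma=\frac12\wedge\sqrt{\bar\omega/(641DT)}$ gives the bound
$$51\sqrt{DT\bar\omega}.\tag{3}$$
When $\gamma=1/2$, this exceeds the trivial bound $T$.

For a fixed context, the policy $\pi_M$ with $M\sim\frac1T\sum_tp_t$ has suboptimality $\mathrm{Reg}_T/T$. It is therefore $\epsilon$-optimal with probability $1-\delta$ after $O(D\ln(|\mathcal M|/\delta)/\epsilon^2)$ episodes. Part (c) is the bound of AZ up to constants.

The next result, proved in Appendix D, shows why the hypothesis had to change and how much room remains in (3).

**Proposition 3 (Lower bounds).** In each case below, every algorithm incurs the stated expected regret on some model of the class.

**(a)** For $H\ge2$ and $T\ge H^2$, there is a class of $H^2$ models with regret at least $H\sqrt T/80$. It satisfies (2) for every generator, with $\alpha=1/2$, $\epsilon=0$ and $\mathrm{dc}^h=1$.

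**(b)** Let $S,K\ge2$ and $H\ge\log_2S$, and let $m$ divide $T$ with $T\ge mSK$. There is a time-homogeneous contextual class with $S$ states, $K$ actions and $\ln|\mathcal M|\le m\ln(SK)$, with regret at least $\sqrt{SKmT}/40$.

**(c)** For $T=n^2$, there is a class of $n+1$ deterministic models with $H=1$ and $D=12$, with regret at least $\sqrt T/4$.

By (b) and Corollary 2 below, the bound (3) is tight up to a factor $O(\sqrt{\log D})$. By (c), under Definition 2 one cannot replace $T$ in (3) by the total variance of the returns, even with an additive term polynomial in $D$, $\ln|\mathcal M|$ and $\ln T$.

### Proof of Theorem 1

For a context and a distribution $p$ on $\mathcal M$, let
$$I(p)=\mathbb E_{M,M'\sim p}\,\mathbb E^{\pi_{M'}}\big[1\wedge L(M,\tau)\big],$$
where $M$ and $M'$ are independent and $\tau$ is a full trajectory. The first proposition is the main new step. It is proved in Appendix A.

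**Proposition 1 (Trajectory decoupling).** If the star dimension is at most $D$, then for every context $x^1$ and every $p$,
$$\mathbb E_{M\sim p}\big[V_M(x^1)-V^{\pi_M}(x^1)\big]\le\sqrt{128\,D\,I(p)}.$$

Let $I_t$ be the conditional expectation of $\mathbb E_{M\sim p_t}[1\wedge L(M,\tau_t)]$ given the past and $x_t^1$. In Algorithm 1, $I_t=I(p_t)$. The second proposition is proved in Appendix B.

**Proposition 2 (Online learning).** Under either way of collecting data, the quantity
$$\sum_{t=1}^T\Big[\frac{I_t}{20\gamma}-\mathbb E_{M\sim p_t}\Delta V_M(x_t^1)\Big]$$
has expectation at most $\omega/\gamma+\gamma T$. For the uniform prior on a finite class, it is at most $\ln(|\mathcal M|/\delta)/\gamma+\gamma T$ with probability at least $1-\delta$.

*Proof of Theorem 1.* Write $V_\star-V^{\pi_M}=(V_M-V^{\pi_M})-\Delta V_M$. By AM–GM,
$$\sqrt{128DI_t}\le\frac{I_t}{20\gamma}+640\gamma D.$$
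Summing over $t$ and applying the two propositions gives (a) and (b), since $D\ge1$.

For (c), start from the simulation identity $V_M-V^{\pi_M}=\sum_h\mathbb E^{\pi_M}\mathcal E_B(M,z^h)$. Apply (2), followed by Young's inequality
$$(ab)^\alpha\le\mu b+(1-\alpha)(\alpha a/\mu)^{\alpha/(1-\alpha)},\qquad a=\mathrm{dc}^h,\quad\mu=\frac1{80H\gamma}.$$
We have $\ell^{\rm AZ}\le3\wedge4\ell\le4(1\wedge\ell)$, so the terms $\mu b$ sum over $h$ to at most $4\mu HI_t=I_t/(20\gamma)$. Proposition 2 completes the proof. ∎

## 6 Structural Assumptions and Star Number Estimates

All our examples follow from one proposition, proved in Appendix C. It needs no norm bounds, and the agent need not know any of the maps in it.

**Proposition 4.** Fix an interval $B$. The maps below may depend on the starting state $x$, and hence on the context. The conditions are required for all $M$ and all pairs $z$ on paths from $x$ within $B$.

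**(a)** Let $q(M,z)=\operatorname{tr}(A_M\Phi(z))$, where $A_M$ and $\Phi(z)$ are positive semidefinite $d\times d$ matrices. Suppose that $\ell\le q$ always, and that $q\le c\,\ell$ whenever $\ell\le1$, where $c\ge1$. Then $\mathfrak s(B)\le(1+5c)d$.

**(b)** Suppose that $\mathcal E(M,z;V_{M'})=\langle u(M),\psi(z,M')\rangle$ for all $M,M'$, with vectors in $\mathbb R^d$. Then $\mathfrak s(B)\le6d$.

**(c)** Suppose there are $\kappa\in(0,1]$, vectors $\psi(z)\in\mathbb R^d$ and sets $U_M^h\subseteq\mathbb R^d$ such that, for $z$ of level $h$,
$$\kappa\,\mathcal E_B(M,z)\le\sup_{u\in U_M^h}|\langle u,\psi(z)\rangle|\le\sqrt{5\ell(M,z)}.$$
Then $\mathfrak s(B)\le10d|B|/\kappa^2$.

### 6.1 $V$-type problems: coverability and low rank

Here we partition $[H]$ into single levels. The true MDP has *coverability* $C$ if, for each context and level $h$, one measure of mass at most $C$ dominates the laws of $x^h$ under all the policies $\pi_M$. It has *rank* $d$ if, for each context and level, the measures $P_\star(\cdot|z)$ span a space of dimension at most $d$.

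Rank $d$ implies coverability $d$, by the barycentric spanner argument of Awerbuch and Kleinberg (2008). The probability measures in the span form a compact set, so we can choose a basis among them with maximal absolute determinant. By Cramer's rule, every probability measure in the span has coefficients in $[-1,1]$. It is therefore dominated by the sum of the basis, which has mass at most $d$.

**Corollary 1.** Suppose the true MDP has coverability $C$.

- With $K$ actions, (3) holds with $D=6HCK$.
- With any action set, if $\mathcal E_B(M,(x,a))=\langle w(M,x),\phi(x,a)\rangle$ for unknown vectors in $\mathbb R^{d_2}$, then (3) holds with $D=10HCd_2$.

*Proof.* For the first claim, use Proposition 4(a) with $c=1$. Take $A_M=\operatorname{diag}(\ell(M,(x,a)))_a$, and let $\Phi(x,a)$ be the projection on coordinate $a$. For the second, use Proposition 4(c) with $U_M^h=\{w(M,x)\}$ and $\kappa=1$, together with Lemma 1. ∎

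**Sample complexity for low-rank MDPs.** Huang and Cheng (2026) use per-step rewards in $[0,1]$ and a finite kernel class $\Theta$. On that scale, Corollary 1 shows that
$$O\Big(\frac{H^3dK}{\epsilon^2}\Big(\ln|\mathcal M|+\ln\frac1\delta\Big)\Big)$$
episodes suffice.

For $\mathcal M=\Theta$, their Theorem 9 gives a lower bound of exactly this order when $d\ge4$, $K\ge2$, $\epsilon\le1$, $\delta\le1/16$ and $H$ is large enough. The rate is thus determined up to a constant in the range of their construction. For $\mathcal M=\Theta^H$, their upper bound has a confidence term of order $H^4dK\ln(1/\delta)/\epsilon^2$, their lower bound has $H^3$, and they leave the gap open. Our bound shows that $H^3$ is the right power.

**Infinite actions.** The embedding condition is Assumption 4 of AZ, applied to the test function $r+V_M$. For rank-$d$ MDPs, Corollary 1 improves their $O(H^4d^2d_2\ln|\mathcal M|/\epsilon^4)$ episodes to $O(Hdd_2\ln|\mathcal M|/\epsilon^2)$. Their result also covers low witness rank without coverability. In that generality we claim only Theorem 1(c).

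### 6.2 $Q$-type problems and linear models

Here we use the single interval $[H]$. In the first four cases below, the unknown parameters are shared across levels but may depend arbitrarily on the context.

**Corollary 2.** The bound (3) holds with the following values of $D$.

1. **Tabular MDPs** with $S$ states and $K$ actions: $D=6SK$.
2. **Factored MDPs** with a common graph and known rewards: $D=8d$. Here $d$ is the number of pairs of a parent configuration and an action, summed over the factors.
3. **Kernelized nonlinear regulators** $x^{h+1}\sim\mathcal N(G_M\varphi(z^h),\sigma^2I)$ with $\varphi\in\mathbb R^d$ and known rewards: $D=8d$.
4. **Linear mixture MDPs** with $d$ transition and reward parameters in total: $D=6d$.
5. **$Q$-type witness factorizations** (Assumption 5 of AZ) with dimension $d$ and constant $\kappa\le1$: $D=10Hd/\kappa^2$. This includes linear MDPs, with $\kappa=1$.

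*Proof.* Case 1 is Proposition 4(a) with $c=1$ and diagonal matrices indexed by state-action pairs.

In case 2, let $q=\sum_f\ell_f$, where $\ell_f$ is the squared Hellinger error of factor $f$. This has the required form with diagonal matrices, and $\ell=2-2\prod_f(1-\ell_f/2)$. In case 3, let $q=\|(G_M-G_\star)\varphi\|^2/(4\sigma^2)$, so that $\ell=2-2e^{-q/2}$. In both cases $2-2e^{-q/2}\le\ell\le q$. Hence Proposition 4(a) applies with $c=2\ln2$, and $1+10\ln2<8$.

Case 4 is Proposition 4(b), with $u(M)$ the error in the parameter vector. Case 5 is Proposition 4(c) with $U_M^h=\{u^h(M,f):f\in\mathcal F\}$ in the notation of AZ, together with Lemma 1. ∎

**An infinite class.** Consider regulators with states in $\mathbb R^{d_{\mathcal X}}$ and a single matrix $G$, where $\|G\|_2\le b_1$ and $\|\varphi\|\le b_2$. Let $p_0$ be uniform on a minimal net of radius $\sigma/(b_2HT)$ in operator norm. The volumetric bound gives $\omega\le3+dd_{\mathcal X}\ln(1+2b_1b_2HT/\sigma)$, so
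$$\mathbb E\,\mathrm{Reg}_T=O\Big(d\sqrt{d_{\mathcal X}T\ln(2+b_1b_2HT/\sigma)}\Big).$$
This removes the leading factor $H/\sigma$ from Corollary 3 of AZ. As is usual for a parametric class, the prior term still contains $\log H$.

## 7 Conclusion

Decoupling whole trajectories turns optimistic posterior sampling into an on-policy method with regret $O(\sqrt{DT\ln|\mathcal M|})$. The bound is free of the horizon for several time-homogeneous families, and it gives the optimal sample complexity for low-rank MDPs.

The results are statistical and assume exact sampling and planning. For the full tabular class the prior term is of order $S^2K$ up to logarithms, so specialized tabular algorithms remain better there. We leave open whether time-homogeneous linear MDPs have a horizon-free star dimension, and whether variance-adaptive bounds without $\log H$ hold in the setting of Corollary 2 with a fixed context.

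## A Proof of Proposition 1

We first show that a bound on stars gives a decoupling inequality with the clipping built in.

**Lemma 2 (Clipped decoupling).** Let $\nu$ be a finite measure on probes from $(B,x)$, and let $\mathfrak s=\mathfrak s(B)<\infty$. Then
$$\Big(\int e\,d\nu\Big)^2\le4\mathfrak s\iint\big(ee'\wedge W\,L(M,\tau')\big)\,d\nu(M,\tau,e)\,d\nu(M',\tau',e').$$

*Proof.* We may assume $\int e\,d\nu>0$. Then $\mathfrak s\ge1$, since a single probe is a star. Draw $n=2\mathfrak s$ probes independently from the probability measure proportional to $e\,d\nu$, and put
$$X_{ij}=\frac{W_i\,L(M_i,\tau_j)}{e_ie_j}.$$
The indices $i$ with $\sum_{j\ne i}X_{ij}<1$ form a star, because deleting the other indices only decreases these sums. So at least $\mathfrak s$ indices have $\sum_{j\ne i}X_{ij}\ge1$, and each of them has $\sum_{j\ne i}(1\wedge X_{ij})\ge1$.

Taking expectations gives $n(n-1)\,\mathbb E[1\wedge X_{12}]\ge\mathfrak s$, so $\mathbb E[1\wedge X_{12}]\ge1/(4\mathfrak s)$. Finally, $\mathbb E[1\wedge X_{12}]$ equals the double integral divided by $(\int e\,d\nu)^2$. ∎

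Next we stop each trajectory once its Bellman errors add up to one. Run $\pi_M$ in the true MDP and let $\mathcal F_h=\sigma(x^1,\dots,x^h)$. Define
$$\beta_h=\mathcal E_B(M,z^h)_+,\qquad s_h=1\wedge\sum_{j\le h}\beta_j,\qquad N=\min\{h:s_h=1\},$$
with $s_0=0$, and $N=H+1$ if there is no such $h$. Since $\pi_M$ is deterministic, $N$ is a stopping time.

Part (i) of the next lemma is a clipped simulation lemma, similar to Lemma 4.3 of Levy et al. (2026). Part (ii) is a stopped form of the total variance argument used by Azar et al. (2017).

**Lemma 3.**

(i) $V_M(x^1)-V^{\pi_M}(x^1)\le2\,\mathbb E^{\pi_M}s_H$.

(ii) On the event $\{N\ge k\}$, we have $\mathbb E^{\pi_M}\big[\sum_{h=k}^{N\wedge H}v(z^h,V_M)\,\big|\,\mathcal F_k\big]\le7$.

*Proof.* (i) Let $U_h=V_M(x^h)-V^{\pi_M}(x^h)$. Then $U_h\le1$, $U_{H+1}=0$, and $U_h=\mathcal E_B(M,z^h)+\mathbb E[U_{h+1}|\mathcal F_h]$. By optional stopping,
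$$U_1=\mathbb E\Big[\sum_{h<N}\mathcal E_B(M,z^h)+U_N\Big]\le\mathbb E\big[s_{N-1}+\mathbf 1\{N\le H\}\big]\le2\,\mathbb Es_H.$$

(ii) Let $Y_h=V_M(x^h)$ and $m_h=\mathbb E[Y_{h+1}|\mathcal F_h]$. Both lie in $[0,1]$, and $Y_h-m_h=R_\star(z^h)+\mathcal E_B(M,z^h)$. Hence $Y_h^2-m_h^2\le2R_\star(z^h)+2\beta_h$, and
$$\operatorname{Var}(Y_{h+1}|\mathcal F_h)\le\mathbb E[Y_{h+1}^2-Y_h^2\,|\,\mathcal F_h]+2R_\star(z^h)+2\beta_h.$$
Sum over $k\le h<N$ and condition on $\mathcal F_k$, noting that $\{h<N\}\in\mathcal F_h$. The first terms telescope to at most $1$. The expected remaining reward is at most $V_\star(x^k)\le1$, and $\sum_{h<N}\beta_h<1$. So these variances contribute at most $5$.

The variance at step $N$ adds at most $1/4$, and the reward terms in $v$ add at most $1$. ∎

*Proof of Proposition 1.* Fix the context, and take the partition and measures of Definition 2. Draw $M\sim p$ and run $\pi_M$. For an interval $B=\{k,\dots,k'\}$ of the partition, put
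$$e_B=s_{k'}-s_{k-1},\qquad\tau_B=(z^h)_{h\in B,\ h\le N}.$$
Then $\sum_Be_B=s_H\le1$. If $e_B>0$, then $N\ge k$ and $(M,\tau_B,e_B)$ is a probe from $(B,x^k)$.

Let $\rho_M\le1$ be the density of the law of $x^k$ under $\pi_M$ with respect to $\mu_B$. For each state $x$, define a measure on probes from $(B,x)$ by
$$\nu_x(\cdot)=\mathbb E_{M\sim p}\Big[\rho_M(x)\,\mathbb P^{\pi_M}\big(e_B>0,\ (M,\tau_B,e_B)\in\cdot\ \big|\ x^k=x\big)\Big].$$
Thus $\int\nu_x\,\mu_B(dx)$ is the law of $(M,\tau_B,e_B)$ restricted to $\{e_B>0\}$. By Lemma 3(ii) and $\rho_M\le1$, every function $f\ge0$ on $\mathcal M$ satisfies
$$\int Wf(M)\,d\nu_x\le8\,\mathbb E_{M\sim p}f(M).\tag{4}$$

Since $e\le1\le W$, we have
$$ee'\wedge W\,L(M,\tau')\le W\big(e'\wedge L(M,\tau')\big).$$
The last factor depends on the first probe only through $M$. Lemma 2 and (4) therefore give
$$\Big(\int e\,d\nu_x\Big)^2\le32\,\mathfrak s(B)\,\mathbb E_{M\sim p}\int\big(e'\wedge L(M,\tau')\big)\,d\nu_x(M',\tau',e').$$
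Integrating over $\mu_B$ and using Cauchy–Schwarz,
$$(\mathbb Ee_B)^2\le32\,|\mu_B|\,\mathfrak s(B)\,J_B,\qquad J_B=\mathbb E\big[e_B'\wedge L(M,\tau_B')\big].$$
Here the primed quantities come from an independent draw $M'\sim p$ and its full trajectory $\tau'$.

On every trajectory, the $e_B'$ sum to at most $1$, and the $\tau_B'$ are disjoint parts of $\tau'$. Hence
$$\sum_B\big(e_B'\wedge L(M,\tau_B')\big)\le1\wedge L(M,\tau'),$$
and so $\sum_BJ_B\le I(p)$. Cauchy–Schwarz over the intervals now gives
$$\mathbb Es_H=\sum_B\mathbb Ee_B\le\sqrt{32\,D\,I(p)}.$$
Lemma 3(i) completes the proof. ∎

## B Analysis of online learning

**Lemma 4.** Fix a model $M$, a context, a behavior policy and an episode length. Let $\tau$ be the resulting path and $\xi=\mathrm{LL}(M)-\mathrm{LL}(M_\star)$. Then
$$\mathbb Ee^{\xi/8}\le1-\tfrac1{10}\,\mathbb E[1\wedge L(M,\tau)].$$

*Proof.* Condition on the history up to $z^h$. For the transition,
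$$\mathbb E\sqrt{P_M/P_\star}=1-\tfrac12\mathrm{Hel}^2\le e^{-\mathrm{Hel}^2/2}.$$
For the reward, convexity gives $y^r\le1+r(y-1)$ for $y\ge0$ and $r\in[0,1]$. Hence $\mathbb Ey^r\le e^{R_\star(y-1)}$. Taking $y=\sqrt{R_M/R_\star}$ yields
$$\mathbb E\Big[(R_M/R_\star)^{r/2}e^{-(R_M-R_\star)/2}\Big]\le e^{-(\sqrt{R_M}-\sqrt{R_\star})^2/2}.$$
If $R_\star=0$, then $r=0$ almost surely and the same bound holds with the power read as $1$.

Let $\xi_h$ be the $h$-th summand of $\xi$. Cauchy–Schwarz combines the two bounds to show that $e^{\xi_h/4}$ has conditional expectation at most $e^{-\ell(M,z^h)/4}$. Iterating over $h$ gives $\mathbb Ee^{(\xi+L)/4}\le1$, where $L=L(M,\tau)$. By AM–GM,
$$\mathbb Ee^{\xi/8}\le\tfrac12\mathbb Ee^{(\xi+L)/4}+\tfrac12\mathbb Ee^{-L/4}\le1-\tfrac12\mathbb E\big[1-e^{-L/4}\big].$$
Finally, $1-e^{-L/4}\ge(1-e^{-1/4})(1\wedge L)\ge\frac15(1\wedge L)$. ∎

*Proof of Proposition 2.* Let $\xi_t(M)=\mathrm{LL}_t(M)-\mathrm{LL}_t(M_\star)$, and define
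$$Z_t=\mathbb E_{M\sim p_0}\exp\sum_{s\le t}\big[\gamma\Delta V_M(x_s^1)+\tfrac18\xi_s(M)\big],\qquad c_t=\gamma\,\mathbb E_{M\sim p_t}\Delta V_M(x_t^1)+\gamma^2-\frac{I_t}{20}.$$
Then $Z_t/Z_{t-1}=\mathbb E_{M\sim p_t}\exp(\gamma\Delta V_M(x_t^1)+\xi_t(M)/8)$. Since $|\Delta V_M|\le1$ and $\gamma\le1/2$,
$$\tfrac12\le e^{\gamma\Delta V_M}\le1+\gamma\Delta V_M+\gamma^2.$$
By Lemma 4, the conditional expectation of $Z_t/Z_{t-1}$ given the past and $x_t^1$ is at most $1+c_t\le e^{c_t}$. Therefore
$$\mathbb E\Big[Z_T\exp\Big(-\sum_tc_t\Big)\Big]\le1.\tag{5}$$
The quantity in Proposition 2 equals $\gamma T-\gamma^{-1}\sum_tc_t$, so it remains to bound $-\sum_tc_t$.

For the uniform prior on a finite class, the true model contributes $1/|\mathcal M|$ to $Z_T$. Markov's inequality applied to (5) gives $-\sum_tc_t\le\ln(|\mathcal M|/\delta)$ with probability at least $1-\delta$.

For a general prior, (5) and Jensen's inequality give $-\mathbb E\sum_tc_t\le-\mathbb E\ln Z_T$. Let $M\in\mathcal M(\epsilon)$ with $\epsilon\le1$. Then $\mathbb E\xi_t(M)\ge-H\epsilon^2$. The inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ gives $\ell\le\mathrm{kl}$, so Lemma 1 and backward induction give $|\Delta V_M|\le\sqrt5H\epsilon$. Restricting the prior to $\mathcal M(\epsilon)$ and using Jensen's inequality again,
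$$\mathbb E\ln Z_T\ge\ln p_0(\mathcal M(\epsilon))-T\big(\sqrt5\gamma H\epsilon+\tfrac18H\epsilon^2\big)\ge\ln p_0(\mathcal M(\epsilon))-3HT\epsilon.$$
Optimizing over $\epsilon$ gives $-\mathbb E\ln Z_T\le\omega$. Models in $\mathcal M(\epsilon)$ have positive likelihood almost surely, so $\omega<\infty$ also ensures that every $p_t$ is well defined. ∎

## C Proof of Proposition 4

We use a standard fact about leverage scores. For positive semidefinite $d\times d$ matrices $\Sigma_1,\dots,\Sigma_n$ with sum $\Sigma$, put $\lambda_i=\operatorname{tr}(\Sigma^\dagger\Sigma_i)$. Then $\sum_i\lambda_i\le d$ and $\Sigma_i\preceq\lambda_i\Sigma$. Hence, for every $A\succeq0$,
$$(1-\lambda_i)\operatorname{tr}(A\Sigma_i)\le\lambda_i\sum_{j\ne i}\operatorname{tr}(A\Sigma_j).\tag{6}$$
Suppose that each $i$ has a matrix $A_i\succeq0$ with $\sum_{j\ne i}\operatorname{tr}(A_i\Sigma_j)<c'\operatorname{tr}(A_i\Sigma_i)$. Then (6) gives $\lambda_i\ge1/(1+c')$ for all $i$, so
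$$n\le(1+c')d.\tag{7}$$

Now fix a star of length $n$. Write $L_{ij}=L(M_i,\tau_j)$ and $b_j=1/e_j$. Condition (1) reads
$$\sum_{j\ne i}b_jL_{ij}<\frac{b_ie_i^2}{W_i}.\tag{8}$$
In particular, $L_{ij}<e_ie_j/W_i\le1$ for $i\ne j$. Whenever $L_{ij}\le1$, Lemma 1 and Cauchy–Schwarz give
$$\sum_{z\in\tau_j}|\mathcal E(M_i,z;V_{M_j})|\le2\sqrt{(W_j-1)L_{ij}}+L_{ij}\le\big(2\sqrt{W_j-1}+1\big)\sqrt{L_{ij}}\le\sqrt{5W_jL_{ij}}.\tag{9}$$
It follows that $e_i^2\le5W_iL_{ii}$. Indeed, this is (9) with $j=i$ if $L_{ii}\le1$, and it is trivial otherwise.

**Part (a).** Take $\Sigma_j=b_j\sum_{z\in\tau_j}\Phi(z)$ and $A_i=A_{M_i}$. For $j\ne i$, every term of $L_{ij}$ is below $1$, so $q\le c\ell$ applies to it. By (8),
$$\sum_{j\ne i}\operatorname{tr}(A_i\Sigma_j)\le c\sum_{j\ne i}b_jL_{ij}<5c\,b_iL_{ii}\le5c\operatorname{tr}(A_i\Sigma_i).$$
Now apply (7).

**Part (b).** Let $\Psi_j$ be the sum of $\psi(z,M_j)$ over those $z\in\tau_j$ with $\mathcal E_B(M_j,z)>0$. Put $a_{ij}=\langle u(M_i),\Psi_j\rangle$. Then $a_{ii}\ge e_i$, and (9) gives $a_{ij}^2\le5W_jL_{ij}$ for $j\ne i$. By (8),
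$$\sum_{j\ne i}\frac{b_j}{W_j}a_{ij}^2\le5\sum_{j\ne i}b_jL_{ij}<5\,\frac{b_i}{W_i}a_{ii}^2.$$
Apply (7) with $\Sigma_j=(b_j/W_j)\Psi_j\Psi_j^\top$ and $A_i=u(M_i)u(M_i)^\top$.

**Part (c).** For each $h\in B$, let $\lambda_j^h$ be the leverage scores of the matrices $b_j\psi(z_j^h)\psi(z_j^h)^\top$. A path that ends before level $h$ contributes zero here and below. Put $\lambda_i=\sum_h\lambda_i^h$, so that $\sum_i\lambda_i\le d|B|$.

Suppose $\lambda_i\le1/2$. Apply (6) at level $h$ with $A=uu^\top$, and take the supremum over $u\in U_{M_i}^h$. This gives
$$\kappa^2b_i\,\mathcal E_B(M_i,z_i^h)_+^2\le10\lambda_i^h\sum_{j\ne i}b_j\,\ell(M_i,z_j^h).$$
Take square roots, sum over $h$, and use Cauchy–Schwarz and (8):
$$\kappa^2b_ie_i^2\le10\lambda_i\sum_{j\ne i}b_jL_{ij}\le10\lambda_ib_ie_i^2.$$
So $\lambda_i\ge\kappa^2/10$. This also holds when $\lambda_i>1/2$, and summing over $i$ gives $n\le10d|B|/\kappa^2$. ∎

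## D Proof of Proposition 3

We use the following bound from the proof of Theorem 5.1 of Auer et al. (2002). Let $T\ge n\ge2$ and $\theta=\frac14\sqrt{n/T}$. One uniformly random arm out of $n$ has Bernoulli$(\frac12+\theta)$ rewards, and the others have Bernoulli$(\frac12)$ rewards. Then for every algorithm, $\theta$ times the expected number of pulls of inferior arms is at least $\sqrt{nT}/20$.

**Part (a).** Take $n=H^2$, so that $\theta=H/(4\sqrt T)$, and let $\eta=1/(2T)$. There is one context, and only the first action $a\in[n]$ matters. Model $M_i$ behaves as follows.

- With probability $\eta$, the first step enters a *revealing branch*. There all rewards are zero, and every later transition goes to a state labelled $i$.
- Otherwise the agent enters chain $a$. At level $h\ge2$ the chain ends with probability $1/(H-h+1)$. When it ends, it pays a Bernoulli$(\frac12+\theta\mathbf 1\{a=i\})$ reward and moves to an absorbing state. All other rewards are zero.

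We check (2). Bellman errors vanish outside the chains. At level $h\ge2$ the agent is in a chain with probability at most $(H-h+1)/(H-1)$, and the Bellman error there is at most $\theta/(H-h+1)$. With $w=1-p(M_\star)$, the left side of (2) is therefore at most
$$\frac{w\theta}{H-1}\le\frac{w}{2\sqrt T}.$$
In the revealing branch, every wrong model has $\ell^{\rm AZ}\ge1$. So with $\mathrm{dc}^h=1$, the right side of (2) is at least $\sqrt{\eta w}=\sqrt{w/(2T)}$ for any generator. Thus (2) holds.

With probability $(1-\eta)^T\ge1/2$, independently of the model and of the agent's randomness, no episode enters the revealing branch. On this event the agent faces the bandit problem above, since the ending times carry no information. Each wrong first action costs $(1-\eta)\theta\ge\theta/2$. The regret is at least $\frac14\cdot\frac1{20}\sqrt{nT}=H\sqrt T/80$.

**Part (b).** This combines the standard constructions of Domingues et al. (2021) and Agarwal et al. (2012). Choose $j$ with $2^{j+1}\le S<2^{j+2}$. The states form a deterministic binary tree with $2^j$ leaves, together with an absorbing state. Each action at a leaf pays a Bernoulli reward and leads to the absorbing state. This is a bandit with $n=2^jK\ge SK/4$ arms.

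Present each of $m$ contexts $T/m$ times, with an independent best arm for each. Then $|\mathcal M|=n^m\le(SK)^m$, and the regret is at least $\frac m{20}\sqrt{nT/m}\ge\sqrt{SKmT}/40$.

**Part (c).** This phenomenon was identified by Jia et al. (2024). Present each of $n$ contexts $n$ times. A safe action always pays $1/2$. A risky action pays $0$, except that under model $M_i$ it pays $1$ at context $i$. Under $M_0$ it always pays $0$. Corollary 2 gives $D=12$.

If, under $M_0$, the agent tries the risky action at each context with probability at least $1/2$, then its regret under $M_0$ is at least $n/4$. Otherwise there is a context $i$ at which it never tries the risky action, with probability at least $1/2$. That event has the same probability under $M_i$, where it costs $n/2$. In either case the regret is at least $n/4=\sqrt T/4$. ∎
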